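# The Price of Mutation: Tight Separations from Evolution Strategies over Nonconcave and Hybrid Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much faster Evolution Strategies (ES) are than mutation-based search. For a strongly concave objective in dimension $d$ with condition number $\kappa$, Song et al. (2021) state that one ES step with $B$ workers gains $\Omega(d/(\kappa\log B))$ times as much as one hill-climbing step. They leave open nonconcave objectives, hybrid spaces and other update schemes. We first find the exact order of their one-step ratio. We then treat all three open cases over complete runs in high dimension. For gradient-dominated objectives on a hybrid space $\mathcal M\times\mathbb R^d$, the worst-case speed-up of ES over the best mutation method is $\Theta(1+\min\{d,B/|\mathcal M|\}/\log B)$, with no loss in $\kappa$. The mutation method may use any population, selection rule and step sizes. Moreover, vanilla ES is optimal up to constants among all blackbox methods.

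## 1 Introduction and Related Work

We study the number of rounds needed to maximize a blackbox function $f:\mathcal M\times\mathbb R^d\to\mathbb R$ when $B$ points can be evaluated per round. Here $\mathcal M$ is a finite set, for example of architectures, and $\mathbb R^d$ holds continuous weights. ES (Salimans et al., 2017) averages a batch of perturbations into a gradient estimate. Hill-climbing and Regularized Evolution (Real et al., 2019) instead select individual perturbed points and mutate them again.

To motivate their ES-ENAS algorithm, Song et al. (2021) compare one step of ES with one step of batched hill-climbing. Their Theorem 1 states an improvement ratio of $\Omega\big((\sqrt d-\sqrt{\log B})^2/(\kappa\log B)\big)$ for smooth, strongly concave objectives. Related one-step analyses exist for spheres and quadratics (Beyer, 2001; Akimoto et al., 2017).

For complete runs to accuracy $\varepsilon$, counting arguments give $\Omega(d\log(1/\varepsilon)/\log B)$ rounds when only the winner of each batch is observed (Teytaud and Gelly, 2006; Saha et al., 2023). Jägersküpper (2006) and Morinaga et al. (2022) bound the speed of particular algorithms with isotropic mutations.

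A separate literature bounds arbitrary algorithms. For strongly convex problems, Dorn et al. (2026) prove lower bounds of $\Omega(d\min\{d,\sqrt\kappa\})$ and $\Omega(d\log(1/\varepsilon))$ exact evaluations; see also Wu et al. (2026). Without convexity, $\Omega(\kappa\log(1/\varepsilon))$ gradients are needed under gradient dominance (Yue et al., 2023). Finding a stationary point needs $\Omega(\varepsilon^{-2})$ gradients (Carmon et al., 2020), and as many rounds in parallel (Zhou et al., 2025).

None of these general lower bounds contains the **product** of $d$, $\kappa$ and $\log(1/\varepsilon)$, which is what a separation free of $\kappa$ requires. We prove this product bound, both for the rounds of mutation methods and for the evaluations of arbitrary methods.

Our proof uses a randomly rotated chain (Woodworth and Srebro, 2016; Carmon et al., 2020) with shrinking scales (compare Yue et al., 2023). It also counts lineages, in the spirit of Jägersküpper and Witt (2005). Hiding information from distant queries has precedents in the wall function of Bubeck et al. (2019) and the nested balls of Dorn et al. (2026). The new ingredient is a gradient-dominated chain in which each link is exposed only by a point with *constant* correlation to the previous link. The upper bounds follow standard arguments (Polyak, 1963; Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017).

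## 2 ES and Mutation Methods

**Preliminaries.** Let $k=|\mathcal M|$, $B\ge2$ and $\kappa=\beta/\alpha$. The letters $c,C$ and all asymptotic notation refer to universal positive constants. Write $f_m^*=\max_\theta f(m,\theta)$ and $f^*=\max_m f_m^*$. The class $\mathcal F$ contains every $f$ whose *slices* $f(m,\cdot)$ have $\beta$-Lipschitz gradients and satisfy

$$\|\nabla_\theta f(m,\theta)\|^2\ge2\alpha\,(f_m^*-f(m,\theta)),\qquad f_m^*-f(m,0)\le1. \tag{1}$$

The first condition is gradient dominance, or the Polyak–Łojasiewicz inequality. It follows from $\alpha$-strong concavity but does not require concavity.

A *blackbox method* is any measurable randomized algorithm that observes exact values at up to $B$ points per round. Its *error* is $f^*$ minus the largest value observed.

### 2.1 ES Updates

With $b$ independent vectors $\xi_i\sim\mathcal N(0,I)$, the ES update on one slice is

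$$\theta^+=\theta+\frac{\eta}{b}\sum_{i=1}^b\frac{f(\theta+\sigma\xi_i)-f(\theta-\sigma\xi_i)}{2\sigma}\,\xi_i. \tag{2}$$

We run one copy per slice from $\theta=0$, with $b=\max\{1,\lfloor B/(2k)\rfloor\}$, and evaluate the final iterates.

### 2.2 Mutation Updates

Batched hill-climbing moves to the best of $\theta,\theta+\sigma_{mut}\xi_1,\dots,\theta+\sigma_{mut}\xi_B$. We allow a much larger family. A **mutation method** is a blackbox method whose rounds have the following form.

1. A pool of $B$ directions in $\mathbb R^d$ is generated, as any function of the random seed and the earlier messages.
2. Up to $B$ offspring $(m',\theta+s\xi)$ are evaluated. The parent $\theta$ is $0$ or comes from an earlier round, $\xi$ belongs to the pool, and $m'\in\mathcal M$ and $s\in\mathbb R$ are unrestricted.
3. A message in $\{0,\dots,B\}$ is recorded.

All choices in steps 2 and 3 may depend on everything observed so far.

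This covers hill-climbing, Regularized Evolution, simulated annealing and $(\mu+\lambda)$ selection, with Gaussian, heavy-tailed or coordinatewise mutations and any step-size adaptation. It also covers every algorithm that queries arbitrary points and learns only the winner of each batch: take the points as the pool and the winner as the message.

## 3 Curse of Continuous Dimensionality

We begin in the setting of Song et al., where $k=1$. Let $\Delta_{ES}(\theta)$ and $\Delta_{MUT}(\theta)$ be the expected one-step improvements of (2) and of hill-climbing, each optimized over its hyperparameters. All proofs are in Appendix A.

**Theorem 1 (one step).** *Suppose $2\le\kappa\le cd/\log(dB)$ and $B\ge C\log d$. Over all $\alpha$-strongly concave, $\beta$-smooth $f$ and all non-optimal $\theta$,*

$$\inf_{f,\theta}\frac{\Delta_{ES}(\theta)}{\Delta_{MUT}(\theta)}=\Theta\left(\min\left\{\frac{d}{\kappa\log B},\ \sqrt{\frac{B}{\log B}}+\frac{B}{\kappa\log B}\right\}\right).$$

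The bound of Song et al. is the first term. It is therefore tight once $B\gtrsim\min\{d,d^2/(\kappa^2\log B)\}$, and false for much smaller $B$. Including the variance of the ES estimator in their argument gives only $\min\{B,d\}/(\kappa\log B)$. At $B=\kappa=\sqrt d$ that quantity is below one, whereas the true ratio has order $d^{1/4}/\sqrt{\log d}$.

Theorem 1 shows that no pointwise comparison can remove $\kappa$. Our main result removes it for complete runs. Let $T_{ALL}$, $T_{ES}$ and $T_{MUT}$ be the least numbers of rounds in which, respectively, a blackbox method, ES with fixed $\eta,\sigma$, and a mutation method achieve expected error at most $\varepsilon$ on every $f\in\mathcal F$.

**Theorem 2 (complete runs).** *There are universal $\kappa_0,\varepsilon_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge\kappa\log(1/\varepsilon)\log(dB)$. Then for every $k\ge1$,*

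$$T_{ALL},\,T_{ES}=\Theta\left(\Big(1+\frac{kd}{B}\Big)\kappa\log\frac1\varepsilon\right),\qquad T_{MUT}=\Theta\left(\Big(\frac{d}{\log B}+\frac{kd}{B}\Big)\kappa\log\frac1\varepsilon\right).$$

*Consequently,*

$$\frac{T_{MUT}}{T_{ES}}=\Theta\left(1+\frac{\min\{d,B/k\}}{\log B}\right).$$

*Mutation methods need $\Omega(d\kappa\log(1/\varepsilon)/\log B)$ rounds even if they also receive the gradient at every evaluated point.*

The term $kd/B$ is the cost of learning the gradients, and every blackbox method pays it. The term $d/\log B$ is the cost of moving along a gradient by mutations. For $k=1$, hill-climbing with $\sigma_{mut}$ proportional to $\|\nabla f\|$ attains the last bound of the theorem. Thus larger populations and other selection rules improve on tuned hill-climbing by at most a constant factor in the worst case.

The separation also holds under smoothness alone.

**Corollary 3.** *Let $k=1$ and consider all $\beta$-smooth $f$ with $\sup f-f(0)\le1$. Suppose the goal is to evaluate a point with $\|\nabla f\|\le\varepsilon$, with probability at least $2/3$. If $\beta/\varepsilon^2\ge C$ and $d\ge(\beta/\varepsilon^2)\log(dB)$, the conclusions of Theorem 2 hold with $\beta/\varepsilon^2$ in place of $\kappa\log(1/\varepsilon)$.*

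## 4 Conclusions, Limitations, and Broader Impact Statement

**Conclusion:** We determined the advantage of ES over mutation up to constants, for one step and for complete runs. With enough workers, the advantage over a run is $\Theta(d/\log B)$, including on nonconcave and hybrid problems.

**Limitations:** Theorem 2 compares worst cases in high dimension, and its hard objectives are nonconcave. Its lower bounds cannot hold on the strongly concave subclass, where acceleration is possible even from comparisons (Lobanov, 2026). Our hybrid ES keeps separate weights for each slice, so we give no guarantee for the weight sharing of ES-ENAS. We do not treat noise, or crossover guided by the full set of values.

**Broader Impact:** This work is theoretical. It indicates that extra workers are much better spent on combining perturbations than on selecting among them.

## References

- Akimoto, Auger, Hansen (2017). Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *FOGA*.
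- Beyer (2001). *The Theory of Evolution Strategies*. Springer.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Dorn et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Jägersküpper (2006). *Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations*. Dissertation, Dortmund.
- Jägersküpper, Witt (2005). Rigorous runtime analysis of a (μ+1) ES for the sphere function. *GECCO*.
- Lobanov (2026). A few accelerated results when the oracle can only compare function values. arXiv:2612.48260.
- Morinaga, Fukuchi, Sakuma, Akimoto (2022). Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467.
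- Nesterov, Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*
- Polyak (1963). Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*
- Real, Aggarwal, Huang, Le (2019). Regularized evolution for image classifier architecture search. *AAAI*.
- Saha, Feldman, Koren, Mansour (2023). Faster convergence with multiway preferences. arXiv:2312.11788.
- Salimans et al. (2017). Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864.
- Song et al. (2021). ES-ENAS: Efficient evolutionary optimization for large hybrid search spaces. arXiv:2101.07415.
- Teytaud, Gelly (2006). General lower bounds for evolutionary algorithms. *PPSN*.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Wu et al. (2026). Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.
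- Yue, Fang, Lin (2023). On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- Zhou, Han, Takeda, Sugiyama (2025). The adaptive complexity of finding a stationary point. *COLT*.

# Appendix

## A Theory

Write $L=\log B$, $\ell=\log(1/\varepsilon)$ and $g=\nabla f(\theta)$. We use two standard concentration facts.

First, a $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It falls $s$ below its mean with probability at most $e^{-s^2/(2\lambda^2)}$.

Second, let $u$ be uniform on the unit sphere of $\mathbb R^p$. For a fixed unit vector $v$ and a fixed orthogonal projection $\Pi$ of rank at most $q$,

$$\Pr[\langle u,v\rangle>s]\le e^{-ps^2/2},\qquad \Pr[\|\Pi u\|>1/2]\le5^qe^{-p/32}. \tag{3}$$

The second bound follows from the first by a $1/2$-net.

### A.1 ES/ARS Guarantees

Suppose $\rho\ge1$ and a random vector $V$ satisfies

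$$\|\mathbb EV-g\|\le\delta,\qquad \mathbb E\|V\|^2\le2\rho\|g\|^2+2\delta^2. \tag{4}$$

With $\eta=1/(4\rho\beta)$, smoothness and $\delta\|g\|\le\|g\|^2/4+\delta^2$ give

$$\mathbb Ef(\theta+\eta V)-f(\theta)\ge\eta\left(\tfrac12\|g\|^2-2\delta^2\right). \tag{5}$$

Under (1), the expected gap after $t$ such steps is at most $(1-1/(4\rho\kappa))^t+2\delta^2/\alpha$. Hence $O(\rho\kappa\ell)$ steps reach gap $\varepsilon$ when $\delta^2\le\alpha\varepsilon/4$.

By smoothness, the estimator in (2) differs from $G=\frac1b\sum_i\langle g,\xi_i\rangle\xi_i$ by $O(\beta\sigma d^{3/2})$ in root mean square. Splitting each $\xi_i$ along $g$ gives

$$G\overset{d}{=}Yg+\|g\|\sqrt{Y/b}\;\xi_\perp, \tag{6}$$

where $Y\sim\chi_b^2/b$ and $\xi_\perp$ is an independent standard Gaussian on $g^\perp$. Thus $\mathbb EG=g$ and $\mathbb E\|G\|^2=\rho\|g\|^2$ with $\rho=1+(d+1)/b$. So (4) holds with arbitrarily small $\delta$.

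One step on all slices takes $\lceil2bk/B\rceil$ rounds. The error is at most the final gap on an optimal slice, so

$$T_{ES}=O\big((1+kd/B)\kappa\ell\big). \tag{7}$$

For $k=1$, letting $\sigma\to0$ with $\eta=1/(\rho\beta)$ also gives

$$\Delta_{ES}\ge\frac{\|g\|^2}{2\rho\beta}\ge c\min\{1,B/d\}\frac{\|g\|^2}{\beta}. \tag{8}$$

### A.2 Mutation Guarantees

Let $\mu=\Theta(\sqrt L)$ be the expected maximum of $B$ independent standard normals. Among $B$ Gaussian directions, let $\xi^+$ maximize $\langle g,\xi\rangle$. The maximum has variance at most one, and the component of $\xi^+$ orthogonal to $g$ is standard Gaussian. Therefore

$$\mathbb E\xi^+=\mu g/\|g\|,\qquad\mathbb E\|\xi^+-\mathbb E\xi^+\|^2\le d. \tag{9}$$

Hill-climbing does at least as well as moving along $\xi^+$. With $\sigma_{mut}=\mu\|g\|/(\beta(d+\mu^2))$, smoothness gives

$$\Delta_{MUT}\ge\frac{\mu^2\|g\|^2}{2\beta(d+\mu^2)}. \tag{10}$$

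For $k=1$ and $L\le d$, this step size reaches error $\varepsilon$ in $O(\kappa\ell d/L)$ rounds.

For general $k$, and using only values, evaluate each $(m,0)$ and repeat the following on every slice.

1. Mutate along the $d$ coordinate directions with a small step. This gives a finite-difference estimate $\tilde g$ with $\|\tilde g-g\|\le\delta/2$.
2. Make $q=\lceil d/\mu^2\rceil$ successive mutations with step size $\eta\|\tilde g\|/(q\mu)$. Each uses the member of a fresh Gaussian pool that maximizes $\langle\tilde g,\xi\rangle$.

The total displacement is $\eta V$, where $\mathbb EV=\tilde g$ and $\mathbb E\|V\|^2\le2\|\tilde g\|^2$ by (9). So (4) holds with $\rho=2$. One repetition on all slices takes $\lceil kd/B\rceil+q\lceil k/B\rceil$ rounds. For $L\le d$ we obtain

$$T_{MUT}=O\big((d/L+kd/B)\kappa\ell\big). \tag{11}$$

### A.3 One-Step Ratio

We prove Theorem 1. Rescale so that $\|g\|=\beta=1$, and write

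$$f(\theta+x)-f(\theta)=\langle g,x\rangle-\varphi(x).$$

Then $\varphi$ is convex and $1$-smooth, with $\|x\|^2/(2\kappa)\le\varphi(x)\le\|x\|^2/2$. Since $\|\nabla\varphi\|^2\le2\varphi$, the function $\sqrt\varphi$ is $2^{-1/2}$-Lipschitz. The hypotheses make $d$ and $B$ as large as we need.

**Lower bound.** Any step along $\xi$ gains at most $\frac\kappa2\langle g,\xi/\|\xi\|\rangle^2$. By (3) and (10),

$$cL/d\le\Delta_{MUT}\le C\kappa L/d. \tag{12}$$

With (8), the ratio is at least $c\min\{d,B\}/(\kappa L)$. It remains to prove

$$\Delta_{ES}\ge c\min\{1,\sqrt{B/L}\,\Delta_{MUT}\}, \tag{13}$$

since by (12) this bounds the ratio below by $c\min\{d/(\kappa L),\sqrt{B/L}\}$.

Choose a mutation scale $s$ with expected gain at least $\Delta_{MUT}/2$. Since $\varphi\ge0$, we have $\Delta_{MUT}\le Cs\sqrt L$.

Let $\bar\varphi=\mathbb E\varphi(s\xi)\ge s^2d/(2\kappa)$. The variance of $\sqrt{\varphi(s\xi)}$ is at most $s^2/2$, so its mean is at least $\frac34\sqrt{\bar\varphi}$. Hence

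$$\Pr[\varphi(s\xi)\le\bar\varphi/4]\le e^{-d/(32\kappa)}\le(dB)^{-4}.$$

Suppose $\bar\varphi>12s\sqrt{\log(dB)}$. Then also $\Pr[s\langle g,\xi\rangle>\bar\varphi/4]\le(dB)^{-4}$. No gain exceeds $\kappa/2$, so the expected gain is at most $\kappa B(dB)^{-4}$, contradicting (12). By convexity, we conclude that

$$\mathbb E\varphi(s'\xi)\le12s'\sqrt{\log(dB)}\qquad(0\le s'\le s).$$

By Jensen's inequality, the same holds with $\xi_\perp$ in place of $\xi$.

Take $\eta=\min\{1/16,s\sqrt b/4\}$. Apply $\varphi(x+x')\le2\varphi(x)+\|x'\|^2$ to (6), and split according to whether $Y\le16$:

$$\mathbb E\varphi(\eta G)\le24\eta\sqrt{\frac{\log(dB)}b}+\frac{\eta^2d}{b}\,\mathbb E[Y\mathbf 1_{Y>16}]+\eta^2\mathbb EY^2\le\frac\eta2+4\eta^2.$$

The last step uses $\mathbb EY^2\le3$, $\Pr[Y>16]\le e^{-4b}$ and $B\ge C\log d$. Letting $\sigma\to0$ gives $\Delta_{ES}\ge\eta/4$, which proves (13).

**Upper bound.** First take $g=e_1$ and $\varphi(x)=x_1^2/2+\sum_{i>1}x_i^2/(2\kappa)$. No step gains more than $1/2$. Moving along $\xi^+$ gives

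$$\Delta_{MUT}\ge\frac{\mu^2}{2(\mu^2+1+d/\kappa)}\ge\frac{c\kappa L}d.$$

The ratio is therefore $O(d/(\kappa L))$.

Next take $\varphi(x)=\|x\|^2/(2\kappa)+\frac14(\|x\|-r)_+^2$ with $r=\kappa\sqrt{L/d}$. With probability at least $1/2$, we have $\langle g,\xi^+\rangle\ge\sqrt L$ and $\|\xi^+\|\le2\sqrt d$. The scale $\kappa\sqrt L/(4d)$ then gives $\Delta_{MUT}\ge\kappa L/(16d)$.

This $\varphi$ is even, so the ES estimator equals $G$ for every $\sigma$. By (6), $w=\mathbb E\|G\|\ge c\sqrt{d/B}$. Jensen's inequality gives

$$\Delta_{ES}\le\sup_{\eta\ge0}\left\{\eta-\tfrac14(\eta w-r)_+^2\right\}=\frac rw+\frac1{w^2}.$$

The ratio is therefore $O(\sqrt{B/L}+B/(\kappa L))$. ∎

### A.4 Hard Objectives

We now construct functions to be minimized. Fix smooth functions on $\mathbb R$ with the following properties.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
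- $\omega$ takes values in $[0,1/2]$, equals $t^2$ for $|t|\le1/2$, and is constant for $|t|\ge1$.
- $\Phi$ vanishes on $(-\infty,1]$ and has $0\le\Phi'\le20$, with $\Phi'=20$ on $[2,20]$ and $\Phi'=0$ on $[21,\infty)$.
- $\psi\ge0$ is supported in $[-2,4]$ and has $\psi'\ge-10$, with $\psi'\ge0$ on $(-\infty,2]$ and $\psi'=3$ on $[-1,2]$.

These choices give

$$t-\Phi'(t)-\psi'(t)\le-1\quad(t\le5),\qquad (t-\Phi'(t))(t-20)\ge(t-20)^2\quad(t\ge2). \tag{14}$$

Let $1\le K\le n\le d/2$ be integers, let $u_1,\dots,u_n$ be orthonormal, and let $\Lambda\ge3200$ be a universal constant fixed below. Let $P_j$ project onto $\{u_1,\dots,u_j\}^\perp$, and put

$$a_j=e^{-j/K},\quad x_j=\langle x,u_j\rangle,\quad t_j=\frac{x_j}{a_j},\quad p_j=20\sum_{i\le j}a_iu_i,\quad R_j=\sqrt{\Lambda K}\,a_j.$$

Note that $\sum_{i\ge j}a_i^2\le2Ka_j^2$. For $1\le j\le r\le n$, define

$$A_j=\frac{\|x-p_{j-1}\|^2}{R_j^2},\qquad N_{j,r}=\frac{\|P_rx\|^2}{a_j^2}+\frac1n\sum_{j<i\le r}\omega\Big(\frac{\sqrt n\,x_i}{a_j}\Big)+2\sum_{i<j}\chi(t_i-3),$$

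$$F_r(x)=\frac12\|x\|^2-\sum_{j\le r}a_j^2\chi(A_j)\Phi(t_j)-\sum_{j\le r}a_j^2\chi(N_{j,r})\psi(t_j). \tag{15}$$

We call the terms of the first sum *wells* and those of the second sum *ramps*. Well $j$ rewards moving to $t_j=20$, but is invisible near $t_j=0$. Ramp $j$ leads into that well. It is active only when the earlier coordinates have advanced and $P_rx$ is small.

**Lemma 4.** *For a sufficiently large universal $\Lambda$, the function $F_r$ is $\beta_0$-smooth with $\beta_0$ universal. Its minimizer is $p_r$, and*

$$F_r(x)-\min F_r\le\tfrac12\beta_0\Lambda K\|\nabla F_r(x)\|^2,\qquad F_r(0)-\min F_r\le400\beta_0K.$$

*Moreover, $\min F_r=-\gamma\sum_{j\le r}a_j^2$, where $\gamma=\Phi(20)-200\ge1$.*

*Proof.* Constants in this proof do not depend on $\Lambda$. Fix $x$ and let $D=\|x-p_r\|$. Call an index $j\le r$ *coarse* if $D<R_j/2$, and *fine* otherwise. The coarse indices form an initial segment.

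Since $\|p_r-p_{j-1}\|\le R_j/2$, every coarse index has $A_j<1$. For the same reason, every index in $J=\{j:1\le A_j\le2\}$ satisfies $R_j/2\le D\le2R_j$. Thus $J$ consists of fine indices, and $|J|\le1+K\log4\le3K$.

**Smoothness of the wells.** Their Hessian has three kinds of terms.

- The matrix $\sum_j\chi(A_j)\Phi''(t_j)u_ju_j^\top$ has norm at most $C$.
- The mixed terms are $\sum_{j\in J}u_jv_j^\top$ and its transpose, with $\|v_j\|\le Ca_j/R_j\le C/\sqrt K$. By orthonormality, their Frobenius norm is at most $C$.
- The terms with both derivatives on $\chi(A_j)$ occur only for $j\in J$. Each has norm at most $C/K$.

**Smoothness of the ramps.** If $t_j\ge4$, ramp $j$ vanishes at $x$ with all its derivatives. If $t_j<4$, then $N_{i,r}\ge2$ for all $i>j$, so every later ramp vanishes with all its derivatives. Hence only the first index $j$ with $t_j<4$ can contribute.

A nonnegative function on $\mathbb R$ with bounded second derivative satisfies $(\chi')^2\le C\chi$. Also $a_i\ge a_j$ for $i<j$. So wherever $N_{j,r}\le2$,

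$$\|\nabla N_{j,r}\|\le C/a_j,\qquad\|\nabla^2N_{j,r}\|\le C/a_j^2.$$

The contributing ramp therefore has gradient norm at most $Ca_j$ and Hessian norm at most $C$. This proves smoothness.

**Size of the gradient.** We claim that

$$\|\nabla F_r(x)\|\ge D/\sqrt{\Lambda K}. \tag{16}$$

*Case 1: some coarse index has $t_j<5$.* Take the first such $j$. It suffices to show $\|\nabla F_r\|\ge a_j/2$.

Since $\chi'\le0$ and $\Phi,\psi\ge0$, we have $P_r\nabla F_r=\lambda P_rx$ for some $\lambda\ge1$. So we may assume $\|P_rx\|<a_j/2$. Then $N_{j,r}<1$ and $A_j<1$.

Consider the derivative of $F_r$ along $u_j$. The quadratic term, well $j$ and ramp $j$ together contribute at most $-a_j$, by (14). Earlier wells contribute nothing, because their indices are coarse. Earlier ramps vanish near $x$. For $i>j$,

$$\partial_jA_i=\frac{2(x_j-20a_j)}{R_i^2}\le0,\qquad\partial_jN_{i,r}=\frac{2\chi'(t_j-3)}{a_j}\le0.$$

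Since $F_r$ is nondecreasing in $A_i$ and $N_{i,r}$, all later terms contribute nonpositively. Hence $\partial_jF_r\le-a_j$.

*Case 2: every coarse index has $t_j\ge5$.* Put

$$v=x-\sum_{j\text{ coarse}}a_j\Phi'(t_j)u_j-20\sum_{j\text{ fine}}a_ju_j.$$

By (14), $\langle v,x-p_r\rangle\ge D^2$, so $\|v\|\ge D$.

Fine indices satisfy $a_j\le2D/\sqrt{\Lambda K}$, and hence $\sum_{j\text{ fine}}a_j^2\le8D^2/\Lambda$. The contributing ramp, if there is one, has a fine index. Therefore

$$\|\nabla F_r-v\|\le C\Big(\sum_{j\text{ fine}}a_j^2\Big)^{1/2}+C\sum_{j\in J}\frac{a_j^2}{R_j}\le\frac{CD}{\sqrt\Lambda}.$$

Fix $\Lambda$ so that this is at most $D/2$. Then (16) holds in both cases.

The function $F_r$ is a bounded perturbation of $\|x\|^2/2$, so it has a minimizer. By (16), the minimizer is $p_r$. Smoothness gives $F_r(x)-\min F_r\le\beta_0D^2/2$. The two inequalities now follow from (16) and $\|p_r\|^2\le800K$. Substituting $p_r$ in (15) gives the minimum value. ∎

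Call $x$ *$j$-typical* if $x_i^2\le\|P_jx\|^2/(16\Lambda n)$ for all $j<i\le n$. Call it *$j$-aligned* if $x_j>\|P_jx\|$.

**Lemma 5.** *If $x$ is $j$-typical and not $j$-aligned, then $F_r$ and $F_j$ have the same value and gradient at $x$, for every $j\le r\le n$.*

*Proof.* Typicality gives $\|P_jx\|^2\le2\|P_rx\|^2$. Wells with index $i\le j$ are the same in both functions. We check the remaining terms.

*Wells with $i>j$.* If $A_i\ge2$, the well and its gradient vanish at $x$. Otherwise $\|P_jx\|^2<4\Lambda Ka_i^2$. Then $|t_i|\le1/2$, so the well vanishes near $x$.

*Ramps with $i>j$.* If $N_{i,r}<2$, then $t_j>4$ and $\|P_jx\|<2a_i<2a_j$, which makes $x$ $j$-aligned. Hence $N_{i,r}\ge2$, and the ramp and its gradient vanish at $x$.

*Ramps with $i\le j$.* If $\|P_rx\|^2\ge2a_i^2$, both $N_{i,r}$ and $N_{i,j}$ are at least $2$. Otherwise $\|P_jx\|<2a_i$, so $\sqrt n\,|x_l|/a_i<1/2$ for all $l>j$. In that range $\omega$ is the square function, and so $N_{i,r}=N_{i,j}$ near $x$. ∎

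### A.5 Lower Bounds

**Proposition 6.** *Under the hypotheses of Theorem 2, consider a blackbox method that runs for $T$ rounds. Suppose one of the following holds:*

- *(a) $T\le c\kappa\ell$;*
- *(b) it is a mutation method, possibly given gradients, and $T\le c\kappa\ell d/L$;*
- *(c) $T\le c\kappa\ell\,kd/B$.*

*Then on some $f\in\mathcal F$, its error is at least $4\varepsilon$ with probability at least $1/2$.*

*Proof.* **Parameters.** Set

$$K=\left\lfloor\frac{\kappa}{\Lambda\max\{\beta_0^2,160\}}\right\rfloor,\qquad n=K\lfloor\ell/4\rfloor,\qquad h=n-K.$$

For large $\kappa_0$ and small $\varepsilon_0$, we have $K\ge1$, $h\ge n/2=\Omega(\kappa\ell)$ and $d\ge640\Lambda n\log(dB)$.

Each slice will have the form

$$\theta\mapsto-\frac{F_r(\sqrt{400K\beta}\,\theta)}{400\beta_0K},\qquad r\in\{h,n\},$$

with a uniformly random orthonormal frame $u_1,\dots,u_n$. By Lemma 4, it is $\beta$-smooth and satisfies (1). Rescaling preserves the class of mutation methods, so we work directly with $F_r$.

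Lemma 4 also gives $\min F_h-\min F_n\ge Ka_n^2\ge K\sqrt\varepsilon$. Suppose some slice uses $F_n$, but every observed value is at least $\min F_h$. Then the error is at least $\sqrt\varepsilon/(400\beta_0)\ge4\varepsilon$. We show that this happens with probability at least $1/2$ for each fixed seed. Averaging then gives a single hard objective.

**The ideal run.** In each case below, we divide at most $Bd^2$ evaluations into $h$ consecutive stages. The *ideal run* answers the evaluations of stage $j$ using $F_j$, which depends only on $u_1,\dots,u_j$. A point of stage $j$ is *bad* if it is $j$-aligned or is not $j$-typical. If no point is bad, Lemma 5 shows that all these answers agree with both $F_h$ and $F_n$.

In the ideal run, a point of stage $j$ does not depend on $u_i$ for $i>j$. Given $u_1,\dots,u_j$, each such $u_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. By (3), typicality fails at some point with probability at most

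$$2Bd^3e^{-d/(64\Lambda n)}\le1/8.$$

To bound alignment in stage $j$, condition on $u_1,\dots,u_{j-1}$. If a subspace $S$ contains a $j$-aligned point, the projection of $u_j$ onto $P_{j-1}S$ has norm above $1/2$. For a fixed $S$, this has probability at most

$$5^{\dim S}e^{-d/64}. \tag{17}$$

We show in each case that the total probability of alignment is at most $CBd^3e^{-d/128}$. This is below $1/8$, because $d\ge\kappa_0\log(dB)$.

**Case (a).** Let every slice use the same $F_n$, and let each stage be one round. Under the conditioning, the points of stage $j$ are fixed. Apply (17) to the line through each of them.

With probability at least $3/4$, no point is bad. The actual run then equals the ideal run for $h$ rounds, and observes only values of $F_h$.

**Case (b).** Again let every slice use the same $F_n$. Let each stage last $\tau=\lfloor d/(1000L)\rfloor\ge1$ rounds. Under the conditioning, all points and messages from before stage $j$ are fixed.

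Trace a point of stage $j$ back through its parents until reaching $0$ or a point from an earlier stage. Call this ancestor $y$. The lineage uses at most one direction per round, so the point lies in

$$\operatorname{span}(y,\xi_1,\dots,\xi_\tau),$$

where $\xi_s$ belongs to the pool of the $s$-th round of the stage. This holds however the parents and step sizes were chosen.

There are at most $1+Bd^2$ choices of $y$ and $(B+1)^\tau$ message sequences. Each sequence determines the pools and leaves $B^\tau$ choices of directions. The resulting family of subspaces does not depend on $u_j$. By (17), alignment in this stage has probability at most

$$(1+Bd^2)(B+1)^{2\tau}5^{\tau+1}e^{-d/64}\le CBd^2e^{-d/128},$$

where we used $2\log(B+1)+\log5\le6L$.

Now sum over the stages. With probability at least $3/4$, the actual run observes only values of $F_h$ for $h\tau=\Omega(\kappa\ell d/L)$ rounds. Lemma 5 covers gradients as well, so providing them does not change the argument.

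**Case (c).** Give the slices independent frames, and choose $m^*\in\mathcal M$ uniformly. In the *actual run*, slice $m^*$ uses $F_n$ and the others use $F_h$. In the *reference run*, all slices use $F_h$.

The ideal run changes only the answers on slice $m^*$. Order the evaluations within each round, and let each stage consist of $\tau=\lfloor d/1000\rfloor$ evaluations of that slice. When bounding the probability of bad points, condition also on $m^*$ and on the other frames.

Given $u_1,\dots,u_{j-1}$, the value $F_j(x)$ depends on $u_j$ only through $\langle P_{j-1}x,u_j\rangle$. Apply Gram–Schmidt to the vectors $P_{j-1}x$ of stage $j$, padding where needed. This gives orthonormal $v_1,\dots,v_\tau$, each determined by the inner products of $u_j$ with its predecessors.

By rotational invariance, $(\langle u_j,v_s\rangle)_{s\le\tau}$ has the same law as for a fixed orthonormal family. So (17) applies to their span, and alignment in the stage has probability at most $5^\tau e^{-d/64}\le e^{-d/128}$. Thus no point is bad with probability at least $3/4$.

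The reference run is independent of $m^*$. If $BT\le kh\tau/4$, Markov's inequality shows that it evaluates slice $m^*$ at most $h\tau$ times with probability at least $3/4$. When both events hold, the three runs coincide, and every observed value is at least $\min F_h$. Since $h\tau=\Omega(\kappa\ell d)$, this proves (c). ∎

### A.6 Putting things together

**Proof of Theorem 2.** Parts (a) and (c) of Proposition 6 give $T_{ALL}=\Omega((1+kd/B)\kappa\ell)$. Since $T_{ALL}\le T_{ES}$, the bound (7) determines both quantities.

Parts (b) and (c) give $T_{MUT}=\Omega((d/L+kd/B)\kappa\ell)$, which matches (11). Part (b) also gives the statement about gradients. Finally, $d\ge L$ implies

$$\frac{T_{MUT}}{T_{ES}}=\Theta\left(\frac{d/L+kd/B}{1+kd/B}\right)=\Theta\left(1+\frac{\min\{d,B/k\}}{\log B}\right).\qquad∎$$

**Proof of Corollary 3.** For the upper bounds, summing (5) over $t$ steps gives

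$$\frac1t\sum_{s<t}\mathbb E\|\nabla f(\theta_s)\|^2\le\frac{8\rho\beta}{t}+4\delta^2.$$

This is at most $\varepsilon^2/3$ for small $\delta$ and $t=O(\rho\beta/\varepsilon^2)$. Evaluating every iterate at most doubles the number of rounds, and Markov's inequality gives success probability $2/3$.

For the lower bounds, apply Proposition 6 with accuracy $\varepsilon_0$ and $\alpha=\varepsilon^2/\varepsilon_0$. Its hypotheses hold because $\kappa=\varepsilon_0\beta/\varepsilon^2\ge\kappa_0$ and $\varepsilon_0\log(1/\varepsilon_0)\le1$. With probability at least $1/2$, every evaluated point has gap at least $4\varepsilon_0$. By (1), every such point has $\|\nabla f\|^2\ge8\varepsilon^2$. ∎
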